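# Sample Complexity of Context-Aware Chance-Constrained DC Optimal Power Flow with Hidden Weather Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much history is needed for a dispatch to be reliable given the weather forecast. We assume i.i.d. observations whose conditional error law is a softmax-weighted mixture of $K$ arbitrary regime laws. The weights, laws and regime labels are unknown. The task is to recover the feasible set of a joint affine chance constraint at risk level $\epsilon$, up to a fixed relative tolerance in risk, for all but a fixed fraction of contexts.

We prove that $\epsilon^{-3/2}$ observations suffice, up to logarithms and factors polynomial in $K$ and the dimensions. The exponent $3/2$ is optimal, already on a two-bus network, once $K$ and the number of features exceed $\log_2(1/\epsilon)+1$. For a fixed number $r$ of features and fixed $K\ge r+2$, the optimal order on this network is $\epsilon^{-1}\log^{r+1}(1/\epsilon)$. If the regimes have disjoint compact convex supports, or only the aggregate error matters, order $\epsilon^{-1}\log^2(1/\epsilon)$ suffices. All upper bounds are attained by a suitable clustering of the history. We do not show that this clustering can be computed efficiently.

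## 1 Introduction

Wind forecast errors depend strongly on the weather. A dispatch that is reliable on average can therefore be unsafe on the day it is used. This has led to chance-constrained optimal power flow (OPF) models that condition on meteorological context [1, 2].

Wang, Liu, Chen and Yu [1] propose an appealing architecture for this problem. Historical errors are divided offline into $K$ weather regimes. Online, the forecast enters only through softmax weights on the $K$ empirical regime laws. Their consistency theory concerns fixed cells and frequency weights, and explicitly excludes the contextual weights. It leaves open whether this architecture can deliver conditional reliability without conservativeness, and how much data that would take.

Without context, about $1/\epsilon$ observations are needed at risk level $\epsilon$, up to a logarithm [3, 4]. With context, nontrivial conditional guarantees require assumptions [5]. Existing results use nearby observations and regularity in the context [6, 7, 8], condition on a neighborhood [9], or average the risk over contexts [10]. On the statistical side, the closest models are mixtures of experts with parametric components [11] and nonparametric mixtures with known varying weights [12]. To our knowledge, the cost of learning rare events in such mixtures has not been determined.

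We study the model in which the architecture of [1] is exact, with no smoothness, moment, separation or identifiability assumption on the regime laws. Scenario theory suggests a sample size of $\epsilon^{-1}$. Estimating every risk to absolute accuracy $\epsilon$ suggests $\epsilon^{-2}$. In general, neither is correct.

The paper makes four contributions:

- We show that the architecture, with suitably chosen clusters and weights, learns the conditional feasible set from about $\epsilon^{-3/2}$ observations. The bound is polynomial in $K$ and nearly linear in the context and decision dimensions.
- We prove that no method improves the exponent $3/2$ once there are logarithmically many regimes and features.
- For $r$ features and a fixed number $K\ge r+2$ of regimes, we find the exact worst-case order. Each feature costs one factor of $\log(1/\epsilon)$.
- We show that disjoint convex supports and one-dimensional aggregation, two devices used in [1], each restore a rate close to $1/\epsilon$.

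Section 2 states the theorems. Section 3 develops the concentration bounds, Section 4 constructs the tests that select the clusters, and Section 5 gives the procedure. Section 6 concludes, and the appendices contain the main proofs.

## 2 Fundamental sample-complexity theorems

We work under three conditions, with $K\ge2$ and $1\le r\le p$. We write $[K]=\{1,\dots,K\}$.

**C1.** The decision $x$ lies in a known set $\mathcal X\subset\mathbb R^d$, and its violation event is
$$A_x=\Big\{\omega\in\mathbb R^n:\max_{j\le M}\big(a_j(x)^\top\omega+b_j(x)\big)>0\Big\},$$
where $a_j,b_j$ are known and affine in $x$.

**C2.** The weights belong to the class $\mathcal S$ of maps
$$w_k(z)=\frac{e^{\psi_k(z)}}{\sum_{l=1}^Ke^{\psi_l(z)}},\qquad z\in\mathbb R^p,$$
where the $\psi_k$ are affine and their gradients span a space of dimension at most $r$.

**C3.** The triples $(z_i,\kappa_i,\omega_i)$, $i\le N$, are i.i.d. The context $z_i$ has law $\mu$. Given $z_i$, the regime $\kappa_i$ has law $w(z_i)$. Given both, $\omega_i$ has law $P_{\kappa_i}$. Only $(z_i,\omega_i)$ is observed, and $\mu,w,P_1,\dots,P_K$ are unknown.

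Condition C1 covers the reserve and line constraints of DC-OPF with participation factors. Condition C2 contains the weights of [1] for every projection onto $r$ features, every choice of centroids and every decay parameter.

The conditional law and the conditional feasible set are
$$P_z=\sum_kw_k(z)P_k,\qquad \mathcal X_\epsilon(z)=\{x\in\mathcal X:P_z(A_x)\le\epsilon\}.$$
An estimate $\hat{\mathcal X}$ is **accurate at $z$** if
$$\mathcal X_{(1-\delta)\epsilon}(z)\subset\hat{\mathcal X}(z)\subset\mathcal X_\epsilon(z).\tag{1}$$
Minimizing any cost over such a set gives a conditionally reliable dispatch that costs no more than the optimum at risk $(1-\delta)\epsilon$.

Our estimates are specified by weights $\hat w\in\mathcal S$ and a partition of the sample into $K$ clusters. Let $\hat P_k$ be the empirical error law of cluster $k$, or the zero measure if that cluster is empty. Put
$$\hat{\mathcal X}(z)=\Big\{x\in\mathcal X:\sum_k\hat w_k(z)\hat P_k(A_x)\le(1-\delta/2)\epsilon\Big\}.\tag{2}$$

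**Theorem 1 (Sufficient sample sizes).** *There is an absolute constant $c$ with the following property. Assume C1–C3, let $\epsilon,\delta,\alpha,\zeta\in(0,1/2]$, and put $\Lambda=\log(NM/\zeta)$. Suppose that*
$$N\ge K^c\,\frac{G\,\Lambda}{\alpha\delta^2\epsilon},\tag{3}$$
*where one of the following holds:*

*(i) $G=p+d\Lambda\epsilon^{-1/2}$.*

*(ii) $G=(p+d)\big(9K^2\lceil\log(K/\epsilon)\rceil\big)^r$.*

*(iii) The $P_k$ are supported on unknown, pairwise disjoint, compact convex sets, and $G=(p+d+n)\Lambda$.*

*(iv) The constraints depend on $\omega$ only through $\Omega=\mathbf 1^\top\omega$, and $G=p\Lambda$.*

*Then, with probability at least $1-\zeta$, the estimate (2) produced by Algorithm 1 is accurate outside a set of contexts of $\mu$-measure at most $\alpha$.*

Appendix A proves this theorem.

The lower bounds hold on a star network with hub $0$ and leaves $1,\dots,\ell$. Each bus has a generator and a wind farm. The forecast net load is $\ell+1$ at the hub and zero elsewhere. A dispatch $x=(g,\beta,r^D,r^U)\ge0$ belongs to $\mathcal X$ if
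$$\mathbf 1^\top g=\ell+1,\quad \mathbf 1^\top\beta=1,\quad g-r^D\ge0,\quad g+r^U\le(\ell+1)\mathbf 1.$$
The random constraints are
$$-r^D\le-\beta\Omega\le r^U,\qquad |g_e+\omega_e-\beta_e\Omega|\le1\quad(e\in[\ell]).$$
Thus $d,n,M$ are of order $\ell$. Let $N^*$ be the least sample size for which some procedure attains the conclusion of Theorem 1 on this network, with $\zeta=1/10$, for every model satisfying C2–C3. The procedure need not have the form (2).

**Theorem 2 (Necessary sample sizes).** *Let $\alpha\le1/8$ and $\delta\le1/2$. The following bounds hold even if $\mu$ and $w$ are known.*

*(i) If $\epsilon\le10^{-4}$, $K\ge\log_2(1/\epsilon)+1$ and $r\ge\frac12\log_2(1/\epsilon)$, then, for an absolute $c'>0$,*
$$N^*\ge c'\,\frac{\ell}{\alpha\delta^2\epsilon^{3/2}}.$$

*(ii) If $K\ge r+2$ and $\epsilon\le\epsilon_0(r)$, then, for some $c_r>0$,*
$$N^*\ge c_r\,\frac{\ell\log^{r+1}(1/\epsilon)}{\alpha\delta^2\epsilon}.$$

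*(iii) For $\ell=1$, bound (i) also holds for an easier task. For a known linear cost depending on the context, the task is to output one dispatch in $\mathcal X_\epsilon(z)$ that costs at most the optimum over $\mathcal X_{(1-\delta)\epsilon}(z)$.*

Appendix B proves this theorem. The intuition for the exponent is as follows. Give each of $J$ contexts its own event of probability about $\epsilon$. In every other context, let other regimes put mass about $1/J$ on that event. One observation then carries information of order $\epsilon/J+\epsilon^2J$ about it. This is smallest at $J=\epsilon^{-1/2}$.

**Corollary 1 (Minimax rates).** *Let $\ell\le1/\epsilon$, $\epsilon\le\alpha\le1/8$ and $\epsilon\le\delta\le1/2$, and let $\epsilon\to0$.*

*(a) For fixed $p,r,K$ with $K\ge r+2$,*
$$N^*=\Theta\Big(\frac{\ell\log^{r+1}(1/\epsilon)}{\alpha\delta^2\epsilon}\Big).$$

*(b) If $K,r$ satisfy Theorem 2(i) and $K,p$ are at most polylogarithmic in $1/\epsilon$, then $N^*$ equals $\ell/(\alpha\delta^2\epsilon^{3/2})$ up to a factor polylogarithmic in $1/\epsilon$.*

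*Proof.* In these ranges, (3) has a solution $N$ that is polynomial in $1/\epsilon$, so $\Lambda=O(\log(1/\epsilon))$. Combine parts (ii) of the two theorems for (a), and parts (i) for (b). □

## 3 Concentration analysis

### 3.1 Conventions and relative deviations

We write $a\lesssim b$ if $a\le K^{C}b$ for an absolute constant $C$. By (3), we may assume $N\ge64K/(\alpha\delta\epsilon)$. All function classes below are measurably parametrized by Euclidean or finite parameters, so the usual measurability requirements hold.

We use two standard facts.

- **Counting** (Sauer's lemma; see [13]). If $f_1,\dots,f_q$ are affine on $\mathbb R^s$, the vector $(\mathbf 1\{f_j>0\})_{j\le q}$ takes at most $(q+1)^s$ values.
- **Spanners** [14]. A finite set in $\mathbb R^s$ contains at most $s$ linearly independent vectors that represent every member with coefficients in $[-1,1]$. For a bounded set, the same holds with $[-2,2]$.

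Let $h(a,b)=|\sqrt a-\sqrt b|$. This metric satisfies
$$h^2\le|a-b|\le2h\sqrt{\min(a,b)}+h^2,\qquad a\le2b+2h^2.\tag{4}$$
The next lemma is a form of the relative Vapnik–Chervonenkis bound [13].

**Lemma 1.** *Let $Y_1,\dots,Y_N$ be independent. Let $\mathcal F$ be a class of $[0,1]$-valued functions with at most $e^H$ restrictions to any $2N$ points, and put $\bar f=\frac1N\sum_if(Y_i)$. With probability at least $1-\zeta$,*
$$\sup_{f\in\mathcal F}h(\bar f,\mathbb E\bar f)^2\le\frac{8(H+\log(4/\zeta))}N.$$

*Proof.* Let $\bar f'$ be computed from an independent copy $(Y_i')$. Since $\operatorname{Var}\bar f'\le\mathbb E\bar f/N$, we have $\mathbb E\,h(\bar f',\mathbb E\bar f)^2\le1/N$. Markov's inequality gives
$$\mathbb P\Big(\sup_fh(\bar f,\mathbb E\bar f)>u+\sqrt{2/N}\Big)\le2\,\mathbb P\Big(\sup_fh(\bar f,\bar f')>u\Big).$$
Now swap each pair $(Y_i,Y_i')$ independently with probability $1/2$. We have $|\bar f-\bar f'|\ge h(\bar f,\bar f')\sqrt{\bar f+\bar f'}$ and $\sum_i(f(Y_i)-f(Y_i'))^2\le N(\bar f+\bar f')$. Hoeffding's inequality and a union bound show that the right side above is at most $4e^{H-Nu^2/2}$. Take $u^2=2(H+\log(4/\zeta))/N$. □

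### 3.2 Rounded weights

For $w\in\mathcal S$, put $u_k=\max_l\psi_l-\psi_k$, so that $w_k\propto e^{-u_k}$. Define probability weights $\tilde w_k\propto e^{-\tilde u_k}$, where $\tilde u_k=\min\{\lfloor Nu_k\rfloor/N,\,N\}$.

**Lemma 2.** *We have $\|\tilde w(z)-w(z)\|_1\le6/N$. All rounded weights take values in one finite set $\mathcal V$ with $\log|\mathcal V|\lesssim\Lambda$. The logarithm of their number of restrictions to any $2N$ contexts is $\lesssim p\Lambda$.*

*Proof.* We have $0\le e^{-\tilde u_k}-e^{-u_k}\le\frac2Ne^{-u_k}+e^{-N}$, together with $\sum_ke^{-u_k}\ge1$ and $Ke^{-N}\le1/N$. The relative $\ell_1$ error is therefore at most $3/N$, and normalization at most doubles it. Each $\tilde u_k$ takes at most $N^2+1$ values. Finally, $\tilde w(z)$ is determined by the comparisons $\psi_l(z)-\psi_k(z)\ge j/N$ for $1\le j\le N^2$. These are affine in the $K(p+1)$ coefficients, so the counting fact applies. □

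A **feature map** is a pair $\phi=(\tilde w,\tilde w')$ with $w,w'\in\mathcal S$. It takes values in $\mathcal V^2\subset\mathbb R_+^{2K}$. Let $\mathcal C$ consist of the sets $\phi^{-1}(U)$ and their complements, where $\phi$ is any feature map and $U$ is an intersection of at most $4K$ closed halfspaces. By Lemma 2 and counting, the logarithm of the number of restrictions of $\mathcal C$ to $2N$ contexts is $\lesssim p\Lambda$.

### 3.3 Minimum-distance clustering

A **test** is a function $t:[N]\times\mathbb R^n\to[0,1]$. A family $\mathcal T$ of tests may depend on the observed contexts, but not on the errors. It has **entropy at most $H$** if it has at most $e^H$ restrictions to $[N]\times S$ for every set $S$ of at most $2N$ errors.

A **model** $\mathfrak M=(w,P_1,\dots,P_K)$ consists of weights in $\mathcal S$ and measures of mass at most one. Define its prediction for a test, and its discrepancy, by
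$$E_{\mathfrak M}t=\frac1N\sum_{i,k}\tilde w_k(z_i)\int t(i,\omega)\,P_k(d\omega),\qquad D(\mathfrak M)=\sup_{t\in\mathcal T}h\Big(\frac1N\sum_it(i,\omega_i),E_{\mathfrak M}t\Big).$$
A **candidate** is a model given by weights in $\mathcal S$ and a clustering of the sample. In the spirit of Yatracos [15], we choose a candidate of least discrepancy. A minimizer exists because $D$ takes finitely many values on candidates.

Let $\mu_N$ be the empirical law of the contexts.

**Proposition 1.** *Let $\mathcal T$ have entropy at most a deterministic $H\ge p\Lambda$, and let $\mathfrak M$ be the true model. Let $\hat{\mathfrak M}$ minimize $D$ over a set of candidates that almost surely includes the true weights with the true clustering $(\kappa_i)$. For some deterministic $\Delta\lesssim H/N$, with probability at least $1-\zeta$,*
$$|E_{\mathfrak M}t-E_{\hat{\mathfrak M}}t|\le2\sqrt{\Delta\min(E_{\mathfrak M}t,E_{\hat{\mathfrak M}}t)}+\Delta\qquad(t\in\mathcal T),\tag{5}$$
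$$\mu(C)\le2\mu_N(C)+\Delta\qquad(C\in\mathcal C).\tag{6}$$

Appendix C proves this proposition.

## 4 Data-driven construction of the tests

### 4.1 Rectangle tests

In cases (ii)–(iv) of Theorem 1, we use
$$t(i,\omega)=\mathbf 1\{z_i\in C\}\,\mathbf 1\{\omega\in A\},\qquad C\in\mathcal C,\ A\in\mathcal E.$$
The event class $\mathcal E$ depends on the case, and each entropy bound follows by counting.

- In case (ii), $\mathcal E=\{A_x\}$. Then $H\lesssim(p+d)\Lambda$.
- In case (iii), $\mathcal E$ consists of the sets $A_x\cap R$. Here $R$ is an intersection of at most $K$ open halfspaces, or the complement of a union of $K$ such intersections. Then $H\lesssim(p+d+n)\Lambda$.
- In case (iv), $\mathcal E$ consists of the sets $\{\Omega<a\}$ and $\{\Omega>a\}$ for $a\in[-\infty,\infty]$. Then $H\lesssim p\Lambda$.

### 4.2 Anchor tests

Case (i) needs a different idea. A wrong model may misjudge a different rare event at each context. Testing every context on its own event would have small variance, but there are too many such tests. We instead choose about $\epsilon^{-1/2}$ anchor contexts and reproduce their events by weighting the observed contexts. The construction compares two zonotopes and is related to the approximation of zonoids by sampling [16].

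Fix a list $\phi_i=\phi(z_i)$, $i\le N$, arising from a feature map. All choices below depend on $\phi$ only through this list.

Put $T=\lceil\alpha N/(64K)\rceil$. Successively remove $T$ spanners from the list, each a spanner of the vectors still present. Let $I$ be the set of removed indices, so that
$$|I|\le2KT\le\alpha N/16.$$
Take one more spanner of the remaining vectors. Let $\Pi$ be the parallelotope of its combinations with coefficients in $[-1,1]$. Then $\phi_i\in\Pi$ for $i\notin I$.

Every $y\in\Pi$ has coefficients of size at most $2K$ in each removed spanner. Averaging these $T$ representations gives
$$y=\frac1N\sum_{i\in I}c_i\phi_i,\qquad|c_i|\le\frac{2KN}T\le\frac{128K^2}\alpha.\tag{7}$$

Let $m=\lceil K^{c_0}\epsilon^{-1/2}\log(2/\epsilon)\rceil$, where $c_0$ is a large absolute constant. Call $(y_1,\dots,y_m)\in(\mathcal V^2)^m$ **admissible** if, for every $S\subset[m]$, there are $u^S\in[0,1]^N$ and $v^S\in[-1,1]^I$ such that
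$$\frac1m\sum_{j\in S}y_j=\frac{16}{\alpha N}\sum_{i=1}^Nu_i^S\phi_i+\frac{\sqrt\epsilon}{\alpha N}\sum_{i\in I}v_i^S\phi_i,\qquad\sum_{i\in I}v_i^S\phi_i\ge0.\tag{8}$$
The last inequality is coordinatewise. For each admissible tuple, fix such vectors and extend $v^S$ by zero outside $I$.

For decisions $x_1,\dots,x_m$, put $S(\omega)=\{j:\omega\in A_{x_j}\}$ and define three tests:
$$t(i,\omega)=u_i^{S(\omega)},\qquad t_\pm(i,\omega)=\max\{\pm v_i^{S(\omega)},0\}.\tag{9}$$
The anchor family contains these tests for all lists, admissible tuples and decisions. For each list, there are at most $|\mathcal V|^{2m}$ tuples and $(2NM+1)^{dm}$ membership patterns on $2N$ errors. Hence
$$H\lesssim(p+md)\Lambda\lesssim(p+d\Lambda\epsilon^{-1/2})\Lambda.$$

## 5 Contextual dispatch procedure

**Algorithm 1** Dispatch by minimum-distance regime clustering

**Input:** Observations $(z_i,\omega_i)$; parameters $K,r,\epsilon,\delta,\alpha$; the case of Theorem 1 to be used; a target context $z$.

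**Output:** The estimated feasible set $\hat{\mathcal X}(z)$.

*Offline stage*

1. Form the anchor tests in case (i), and the rectangle tests otherwise.
2. Minimize $D$ over weights and clusterings. In case (iii), allow only clusters whose errors have pairwise disjoint convex hulls.

*Online stage*

3. Evaluate $\hat w(z)$ and return the set (2), over which the dispatch cost is minimized.

The clusters and weights can also be inserted into the second-order cone program of [1] at risk $(1-\delta/2)\epsilon$. The radii may be arbitrary, provided that each support set contains its cluster. An empty cluster may be given any reference law. The robust CVaR constraint then implies the constraint in (2), so that program inherits the reliability half of (1). It need not inherit the other half.

Clustering the contexts alone is not enough. Let the contexts $-1,1,2$ have probabilities $0.5,0.45,0.05$. Population 2-means forms the clusters $\{-1\}$ and $\{1,2\}$. Suppose a violation has probability $0$ in one regime and $5\epsilon\le1$ in the other, and the weights switch steeply to the second regime at $z=3/2$. The two cluster risks are close to $0$ and $\epsilon/2$. Every weighting in (2) then accepts this dispatch, although its risk at $z=2$ is close to $5\epsilon$.

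## 6 Conclusion

Under the softmax regime model, reweighting $K$ empirical laws gives conditional reliability with only a small loss in risk level. With the right clusters, it attains the minimax sample size in both settings of Corollary 1, up to constants in the first and logarithms in the second. The extra cost of hidden regimes arises when an event that is rare in one context is common in others.

The results assume independent observations and an exactly specified model. They hold for most contexts, and the factor $1/\alpha$ in Theorem 2 shows that this restriction cannot be removed. Efficient computation of the clusters, the optimal power of $K$, and the exact logarithmic exponent when $K\le r+1$ remain open.

## A Proof of Theorem 1

### A.1 Reduction to a comparison of two models

Work on the event of Proposition 1. In case (iii), the true clustering is almost surely allowed, because each of its clusters lies in the corresponding convex support set.

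Let $(w,P_k)$ and $(w',P_k')$ now denote the true and fitted models **in either order**. Write $E,E'$ for their predictions, and put
$$\phi=(\tilde w,\tilde w'),\qquad F_z=\sum_k\tilde w_k(z)P_k,\qquad F_z'=\sum_k\tilde w_k'(z)P_k'.$$
Define
$$B=\{z:\ F_z(A_x)\le\epsilon\ \text{ and }\ F_z'(A_x)-F_z(A_x)\ge\delta\epsilon/4\ \text{ for some }x\}.$$
This set is measurable, since membership depends only on $\phi(z)$.

If (1) fails at $z$, the true and fitted risks of some decision differ by more than $\delta\epsilon/2$, and the smaller is at most $(1-\delta/2)\epsilon$. Rounding changes each risk by at most $6/N\le\delta\epsilon/8$. Thus $z\in B$ for one of the two orders. It suffices to prove $\mu(B)\le\alpha/2$.

### A.2 Case (i)

By (3), with $c$ large enough,
$$\Delta\le10^{-4}K^{-2}\alpha\delta^2\epsilon.\tag{10}$$
Suppose that $\mu(B)>\alpha/2$.

**Step 1: Choice of anchors.** Let $I$ and $\Pi$ be those of the list $(\phi(z_i))$. The set $\Pi$ is an intersection of at most $4K$ closed halfspaces, so (6) gives
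$$\mu(\phi\notin\Pi)\le\alpha/8+\Delta\le\alpha/4.$$
Hence $B_0=B\cap\{\phi\in\Pi\}$ has measure at least $\alpha/4$.

Keep the data fixed and apply Lemma 1, with failure probability $1/2$, to $m$ independent draws from $\mu(\cdot\mid B_0)$. Together with (4), it shows that there exist $z_1^\circ,\dots,z_m^\circ\in B_0$ whose features $y_j=\phi(z_j^\circ)$ satisfy
$$\frac{|\{j:y_j\in U\}|}m\le2\mu(\phi\in U\mid B_0)+\frac{C_1K\log(2m)}m$$
for every open halfspace $U$. Here $C_1$ is absolute. Using (6) again,
$$\frac{|\{j:y_j\in U\}|}m\le\frac{16}\alpha\mu_N(\phi\in U)+\gamma,\qquad\gamma=\frac{8\Delta}\alpha+\frac{C_1K\log(2m)}m.\tag{11}$$
By (10) and the choice of $m$, we have $\gamma\le\sqrt\epsilon/(128K^2)$.

**Step 2: Admissibility.** Fix $s\in\mathbb R^{2K}$. Apply (11) to $U=\{y:s^\top y>\tau\}$ and integrate over $0\le\tau\le\max_j(s^\top y_j)_+$. This gives
$$\frac1m\sum_j(s^\top y_j)_+\le\frac{16}{\alpha N}\sum_i(s^\top\phi_i)_++\gamma\max_j(s^\top y_j)_+.$$
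Both sides are support functions of compact convex sets. Therefore
$$\frac1m\sum_j[0,y_j]\ \subset\ \frac{16}{\alpha N}\sum_i[0,\phi_i]+\gamma\operatorname{conv}\{0,y_1,\dots,y_m\}.$$
The left side contains $\frac1m\sum_{j\in S}y_j$ for every $S$. The convex hull on the right lies in $\Pi\cap\mathbb R_+^{2K}$. Representing its points by (7), and using $128K^2\gamma\le\sqrt\epsilon$, proves (8). Thus the anchors are admissible.

**Step 3: Contradiction.** Let $x_j$ witness $z_j^\circ\in B$, and consider the tests (9). Set $S=S(\omega)$ in (8), integrate coordinate $k$ against $P_k$, and sum over $k\le K$. We obtain
$$\frac1m\sum_jF_{z_j^\circ}(A_{x_j})=\frac{16}\alpha Et+\frac{\sqrt\epsilon}\alpha(Et_+-Et_-).\tag{12}$$
The last $K$ coordinates give the same identity for $F'$ and $E'$.

The left side of (12) is at most $\epsilon$, and the sign condition in (8) gives $Et_+-Et_-\ge0$. Hence $Et\le\alpha\epsilon/16$. Also, $Et_\pm\le|I|/N\le\alpha/16$.

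Subtract the two identities and apply (5):
$$\frac{\delta\epsilon}4\le\frac{16}\alpha\Big(2\sqrt{\frac{\Delta\alpha\epsilon}{16}}+\Delta\Big)+\frac{2\sqrt\epsilon}\alpha\Big(2\sqrt{\frac{\Delta\alpha}{16}}+\Delta\Big)\le9\sqrt{\frac{\epsilon\Delta}\alpha}+\frac{18\Delta}\alpha.$$
By (10), the right side is less than $\delta\epsilon/10$. This contradiction proves case (i).

### A.3 A bound on rectangles

Let $Z$ be a measurable set of contexts and let $\mathcal E_0\subset\mathcal E$. Call $Z\times\mathcal E_0$ **light** if $F_z(A)\le4\epsilon$ for all $z\in Z$ and $A\in\mathcal E_0$.

**Lemma 3.** *For a light rectangle and $0<\eta\le1$,*
$$\mu\{z\in Z:\ |F_z(A)-F_z'(A)|\ge\eta\epsilon\text{ for some }A\in\mathcal E_0\}\lesssim\frac\Delta{\eta^2\epsilon}.$$

*Proof.* We have $F_z(A)-F_z'(A)=\phi(z)^\top s_A$, where $s_A=((P_k(A))_k,(-P_k'(A))_k)$. Choose a spanner of $\{s_A:A\in\mathcal E_0\}$, given by events $A_1,\dots,A_q$ with $q\le2K$. Put $\tau=\eta\epsilon/(4K)$. The set in the lemma is covered by the at most $4K$ sets
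$$C=\{z:F_z(A_j)\le4\epsilon,\ \pm(F_z(A_j)-F_z'(A_j))\ge\tau\}\in\mathcal C.$$
Apply (5) to the test for $C\times A_j$:
$$\tau\mu_N(C)\le4\sqrt{\epsilon\Delta\mu_N(C)}+\Delta\le\frac\tau2\mu_N(C)+\frac{8\epsilon\Delta}\tau+\Delta.$$
Thus $\mu_N(C)\le18\epsilon\Delta/\tau^2$, and (6) finishes the proof. □

### A.4 Cases (ii)–(iv)

**Case (ii).** Put $L=\lceil\log(K/\epsilon)\rceil$. Partition the contexts according to the comparisons
$$\psi_l(z)-\psi_k(z)\ge j/8,\qquad k,l\in[K],\quad j\in[8L],$$
using the scores of $w$. These comparisons depend on at most $r$ linear forms, so there are at most $(9K^2L)^r$ cells.

Let $z,z'$ lie in one cell, and recall $u_k$ from Section 3.2. For each $k$, either $u_k(z),u_k(z')\ge L$, or $|u_k(z)-u_k(z')|\le1/8$. Since $\sum_ke^{-u_k(z')}\ge1$, it follows that
$$\sum_ke^{-u_k(z)}\le(e^{1/8}+\epsilon)\sum_ke^{-u_k(z')}.$$
As $e^{1/8}(e^{1/8}+1/2)<2$, we get $w_k(z')\le2w_k(z)+\epsilon/K$. After rounding,
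$$F_{z'}(A)\le2F_z(A)+\epsilon+18/N\le2F_z(A)+2\epsilon.$$
Each cell therefore forms a light rectangle with the events that have $F_z(A)\le\epsilon$ somewhere in it. Lemma 3 gives $\mu(B)\lesssim(9K^2L)^r\Delta/(\delta^2\epsilon)$.

**Case (iii).** In either model, the nonzero $P_k$ are supported on disjoint compact convex sets. Pairwise strict separation gives disjoint sets $R_1,\dots,R_K$, each an intersection of at most $K$ open halfspaces, with $P_k$ concentrated on $R_k$. Let $R_0$ be the complement of their union.

If $A_x$ witnesses $z\in B$, some piece $A=A_x\cap R_k$ satisfies
$$F_z(A)\le\epsilon,\qquad F_z'(A)-F_z(A)\ge\frac{\delta\epsilon}{4(K+1)}.$$
For $k=0$ we have $F_z(A)=0$ at every context, so one light rectangle suffices. For $k\ge1$ we have $F_z(A)=\tilde w_k(z)P_k(A)$. Group the contexts by the dyadic scale of $\max\{\tilde w_k(z),\epsilon\}$. A subset of $R_k$ with $F_z(A)\le\epsilon$ somewhere in a group has $F_z(A)\le2\epsilon$ throughout it. This yields $\lesssim\Lambda$ light rectangles, so $\mu(B)\lesssim\Lambda\Delta/(\delta^2\epsilon)$.

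**Case (iv).** Each $A_x$ is a disjoint union of at most two members of $\mathcal E$. If it witnesses $z\in B$, one of them has $F_z(A)\le\epsilon$ and $F_z'(A)-F_z(A)\ge\delta\epsilon/8$.

The class $\mathcal E$ consists of two chains. Along either chain, each $\max\{P_k(A),\epsilon\}$ is monotone. The vector of their dyadic scales therefore takes $\lesssim\Lambda$ values. Group the events by this vector. Within a group, $F_z(A')\le2F_z(A)+2\epsilon$. Each group forms a light rectangle with the contexts at which one of its events has $F_z(A)\le\epsilon$. Again, $\mu(B)\lesssim\Lambda\Delta/(\delta^2\epsilon)$.

In all three cases, the entropy bounds of Section 4.1 and condition (3) give $\mu(B)\le\alpha/2$ when $c$ is large enough. □

## B Proof of Theorem 2

**Step 1: Violation sets of the star network.** We claim that, for any finite index set $\mathcal U$, there are distinct nonzero errors $\xi_{e,u}$, with $e\in[\ell]$ and $u\in\mathcal U$, having the following property. For each choice of $u_1,\dots,u_\ell$, some dispatch in $\mathcal X$ is violated at the points $\xi_{e,u_e}$, at none of the other points, and not at the origin.

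Identify $\mathcal U$ with $\{1/U,2/U,\dots,1\}$. At $\xi_{e,u}$, set $\omega_e=(2u-u^2)/(2\ell)$, set the other leaf errors to zero, and choose the hub error so that $\Omega=u$. Given $(u_e)$, put
$$\beta_e=\frac{1-u_e}\ell,\qquad g_e=1-\frac{u_e^2-1/(2U^2)}{2\ell}.$$
Then $0\le\beta_e\le g_e<1$ and $\sum_e\beta_e\le1$. Determine $g_0,\beta_0$ from the balance equations, and set $r^D=\beta$ and $r^U=0$. This dispatch lies in $\mathcal X$.

At all points considered we have $0\le\Omega\le1$, so the reserve constraints hold and the line flows are nonnegative. At $\xi_{e,u}$, the flow on line $e$ is
$$1+\frac{1/(2U^2)-(u-u_e)^2}{2\ell},$$
which exceeds one exactly when $u=u_e$. At the origin and at the points of other leaves, this flow is at most $g_e<1$. The claim follows.

**Step 2: A family of hard models.** Suppose we have $w\in\mathcal S$, distinct contexts $z^0,\dots,z^J$ with $w^j=w(z^j)$, and vectors $v^1,\dots,v^J\in[0,1]^K$ with $v_1^j=0$. Suppose also that an integer $Q\ge16$ and a number $C_0\ge1$ satisfy the following for all $j\ge1$:

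- (a) $w_1^j\ge1/2$ and $w_1^0\le\alpha/J$.
- (b) $w^j\cdot v^j\le\epsilon/4$.
- (c) $\sum_{i=1}^J\epsilon/(\epsilon+w^i\cdot v^j)\le C_0$.
- (d) $QJ\max\{5\epsilon,\|v^j\|_\infty\}\le1$.

Steps 5 and 6 construct such systems.

Give each of $z^1,\dots,z^J$ probability $8\alpha/J$, and give $z^0$ the remainder. Use Step 1 with $\mathcal U=[J]\times[Q]$. For a hidden parameter $\sigma\in[Q]^{J\times\ell}$, define
$$P_k(\xi_{e,j,q})=\frac{v_k^j}\ell\quad(k\ge2),\qquad P_1(\xi_{e,j,q})=\frac{\epsilon\big(1-\delta+4\delta\mathbf 1\{q\ne\sigma_{j,e}\}\big)-w^j\cdot v^j}{\ell w_1^j}.$$
Put all remaining mass at the origin. By (a) and (b), each displayed mass under $P_1$ lies in $[\epsilon/(4\ell),5\epsilon/\ell]$. By (d), these are probability laws. Their masses at the origin do not depend on $\sigma$.

For $\tau\in[Q]^\ell$, let $x_{j,\tau}$ be the dispatch violated at the points $\xi_{e,j,\tau_e}$. With $d_H$ denoting Hamming distance,
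$$P_{z^j}(A_{x_{j,\tau}})=\epsilon\big(1-\delta+4\delta\,d_H(\tau,\sigma_j)/\ell\big).\tag{13}$$

**Step 3: Information in one observation.** Change only the row $\sigma_j$. At context $z^i$, at most $2\ell$ probabilities change, each by at most $8w_1^i\delta\epsilon/\ell$. Each of these probabilities is at least $(w_1^i\epsilon/4+w^i\cdot v^j)/\ell$. The conditional $\chi^2$ divergence is therefore at most
$$\frac{128(w_1^i)^2\delta^2\epsilon^2}{w_1^i\epsilon/4+w^i\cdot v^j}.$$
This is at most $1024\delta^2\epsilon^2/(\epsilon+w^i\cdot v^j)$ for $i\ge1$, and at most $512\alpha\delta^2\epsilon/J$ for $i=0$. Averaging over contexts and using (c), the Kullback–Leibler divergence of one observation is at most
$$\rho=10^4C_0\alpha\delta^2\epsilon/J.$$

**Step 4: Reduction to testing.** We use the following form of Fano's inequality [17]. If a parameter is uniform on a finite set and every fixed guess succeeds with probability at most $p_0$, then any estimator succeeds with probability at most $(\mathcal I+\log2)/\log(1/p_0)$. Here $\mathcal I$ is the mutual information between the parameter and the data.

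Let $\sigma$ be uniform, and condition on all rows except $\sigma_j$. Step 3 gives $\mathcal I\le N\rho$. By (13), an estimate accurate at $z^j$ contains $x_{j,\sigma_j}$, and every $x_{j,\tau}$ in it has $d_H(\tau,\sigma_j)\le\ell/4$. It thus supplies a guess within distance $\ell/4$ of $\sigma_j$. For this notion of success,
$$p_0\le2^\ell Q^{-3\ell/4}\le Q^{-\ell/2}.$$

If $N\rho\le\ell\log Q/8$, accuracy at $z^j$ has probability at most $3/4$. The expected mass of inaccurate contexts among $z^1,\dots,z^J$ is then at least $2\alpha$. A valid procedure makes this expectation at most $\alpha+8\alpha/10$. Consequently,
$$N^*\ge\frac{\ell J\log Q}{8\cdot10^4\,C_0\alpha\delta^2\epsilon}.\tag{14}$$

**Step 5: Logarithmically many regimes.** It suffices to construct systems for the smallest required $K,p,r$. Extra context coordinates can be ignored. Extra regimes can be obtained by splitting regime 1 into copies with the same law and adjusted intercepts.

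Let $s=\lfloor\frac12\log_2(1/\epsilon)\rfloor$, $J=2^s$ and $Q=16$. Take the contexts $\{-1,1\}^s$. Besides regime 1, with score zero, use $2s$ regimes $(k,\pm)$ with scores
$$\psi_{k,\pm}(z)=\lambda(\pm z_k-1)-\log(2s),\qquad\lambda=\tfrac12\log(2/\epsilon).$$
Call $(k,\pm)$ active at $z$ if $\pm z_k=1$. The softmax denominator lies in $[1,2]$. Hence $w_1\ge1/2$, each active regime has weight at least $1/(4s)$, and the inactive regimes have total weight at most $\epsilon/4$. Choose $z^0$ far along a coordinate axis to complete (a).

Let $v^j$ equal $1/(16J)$ on the regimes $(k,\pm)$ inactive at $z^j$, and zero elsewhere. Then (b) holds. So does (d), because $80J\epsilon\le80\sqrt\epsilon\le1$. Moreover,
$$w^i\cdot v^j\ge\frac{d_H(z^i,z^j)}{64sJ}.$$
Since $\sum_{b\ge1}\binom sb/b\le2\sum_b\binom sb/(b+1)\le4J/s$, the sum in (c) is at most $1+256J^2\epsilon\le257$. As $J\ge\epsilon^{-1/2}/2$, inequality (14) proves part (i).

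**Step 6: A fixed number of regimes.** Identify $\mathbb R^r$ with $\{z\in\mathbb R^{r+1}:\sum_kz_k=0\}$. Put $s=\lfloor\log(1/\epsilon)/(2r+2)\rfloor$, and take the $J=s^r$ contexts with $z_1,\dots,z_r\in[s]$. Use the scores
$$\psi_1=0,\qquad\psi_{k+1}(z)=z_k-s-\log(r+1)\quad(k\le r+1).$$
At these contexts $w_1\ge1/2$, and a distant $z^0$ completes (a). Define
$$v_{k+1}^j=\frac\epsilon4e^{s-z_k^j}\le\frac{\sqrt\epsilon}4.$$
Then
$$w^i\cdot v^j=\frac{w_1^i\epsilon}{4(r+1)}\sum_ke^{z_k^i-z_k^j}.$$
Taking $i=j$ gives (b). The coordinates of $z^i-z^j$ sum to zero, so the largest is at least $\|z^i-z^j\|_\infty/r$. Thus (c) holds with
$$C_0=8(r+1)\sum_{b\in\mathbb Z^r}e^{-\|b\|_\infty/r}<\infty.$$
Finally, take $Q=\lfloor\epsilon^{-1/4}\rfloor$. For $\epsilon\le\epsilon_0(r)$, we have $Q\ge16$ and (d) holds. Inequality (14) proves part (ii).

**Step 7: A single dispatch.** Take $\ell=1$ in Step 5, and let the $\sigma_j$ be independent and uniform on $\{1,2\}$. At $z^j$, let the cost be minus the line flow under the error $\xi_{1,j,1}$. Up to an additive constant, this is a known linear function of $x$.

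If $\sigma_j=1$, then $x_{j,1}\in\mathcal X_{(1-\delta)\epsilon}(z^j)$ has cost below $-1$. If $\sigma_j=2$, the error $\xi_{1,j,1}$ has conditional probability above $\epsilon$, so every reliable dispatch has cost at least $-1$. A successful dispatch therefore reveals $\sigma_j$.

If $N\rho\le1/2$, Pinsker's inequality shows that every such test errs with probability at least $1/4$. The averaging argument of Step 4 then forces $N>1/(2\rho)$, which proves part (iii). □

## C Proof of Proposition 1

We apply Lemma 1 four times, each time with failure probability $\zeta/4$. By Lemma 2 and (4), rounding the weights changes a prediction by at most $\sqrt{6/N}$ in the metric $h$.

**Step 1: Contexts.** Lemma 1 applied to $\mathcal C$, followed by (4), gives (6).

**Step 2: The true model.** Given the contexts, the pairs $(i,\omega_i)$ are independent and $\mathcal T$ is fixed. Hence $D(\mathfrak M)^2\lesssim H/N$.

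**Step 3: The true clustering.** Let $\mathfrak M^\circ=(w,P_1^\circ,\dots,P_K^\circ)$ be the candidate given by the true labels. Put
$$\pi_k=\frac1N\sum_i\tilde w_k(z_i),\qquad\pi_k^\circ=\frac{|\{i:\kappa_i=k\}|}N,\qquad t_k(\omega)=\frac1{N\pi_k}\sum_i\tilde w_k(z_i)t(i,\omega).$$
Then $0\le t_k\le1$, and
$$E_{\mathfrak M}t=\sum_k\pi_k\int t_k\,dP_k,\qquad E_{\mathfrak M^\circ}t=\sum_k\pi_k\int t_k\,dP_k^\circ.$$

Given the contexts and labels, apply Lemma 1 to the functions $(k,\omega)\mapsto t_k(\omega)$ and the sample $(\kappa_i,\omega_i)$. Uniformly in $t$,
$$h\Big(\sum_k\pi_k^\circ\int t_k\,dP_k^\circ,\ \sum_k\pi_k^\circ\int t_k\,dP_k\Big)^2\lesssim\frac HN.$$
Given only the contexts, Lemma 1 for the $K$ label indicators gives $h(\pi_k,\pi_k^\circ)^2\lesssim\Lambda/N$. For $a\in[0,1]^K$, the reverse triangle inequality in $\mathbb R^K$ then yields
$$h\Big(\sum_k\pi_ka_k,\sum_k\pi_k^\circ a_k\Big)^2\le\sum_kh(\pi_k,\pi_k^\circ)^2\lesssim\frac\Lambda N.$$
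Combining these bounds with Step 2 gives $D(\mathfrak M^\circ)^2\lesssim H/N$.

**Step 4: The minimizer.** Since $D(\hat{\mathfrak M})\le D(\mathfrak M^\circ)$, the triangle inequality gives $h(E_{\mathfrak M}t,E_{\hat{\mathfrak M}}t)^2\lesssim H/N$ for all $t\in\mathcal T$. Inequality (5) follows from (4). □
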